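\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\xhat}{\widehat{x}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ft}{\widetilde{f}}
\newcommand{\Lt}{\widetilde{L}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{A Telescoping Proof of Convergence for\\ Parallel Successive Convex Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel successive convex approximation minimizes a smooth, possibly nonconvex function plus a separable convex one by moving several blocks of variables toward the minimizers of convex models. Razaviyayn, Hong, Luo and Pang showed that all limit points of the method are stationary, for cyclic or randomized block selection and for constant or diminishing step-sizes. We give a short direct proof of their theorem. The usual argument by contradiction, which follows the residual back and forth between two levels, is replaced by a one-line inequality for the squared residual. This inequality telescopes and bounds the squared residual by the tail of a convergent series. The proof is complete for both selection rules, uses no martingale convergence theorem, and allows a larger range of step-sizes than the original statement.
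\end{abstract}

\section{Introduction}
This note concerns the block-structured problem
\begin{equation}
\label{eq:problem}
\min_{x}\quad h(x)\triangleq f(x_1,\ldots,x_n)+\sum_{i=1}^n g_i(x_i)
\qquad {\rm s.t.}\quad x\in\cX\triangleq\cX_1\times\cdots\times\cX_n .
\end{equation}
Each $\cX_i\subseteq\re^{m_i}$ is nonempty, closed and convex, each $g_i:\re^{m_i}\to\re$ is convex, and $f$ is smooth but need not be convex. We write $g(x)=\sum_i g_i(x_i)$.

The parallel successive convex approximation (PSCA) method of Razaviyayn, Hong, Luo and Pang~\cite{RHLP} selects some blocks at iteration $r$ and moves each of them a fraction $\gamma^r$ of the way to the minimizer of a strongly convex model. It builds on the greedy scheme of Facchinei, Sagratella and Scutari~\cite{FSS}. The main result, \cite[Theorem 1]{RHLP}, states that all limit points are stationary under cyclic or randomized selection. Related results for hybrid random/greedy and essentially cyclic rules appear in~\cite{DFKS,SS}, where diminishing step-sizes are taken to be square summable. The recent work~\cite{Yang} studies randomized parallel proximal steps without the factor $\gamma^r$.

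The difficulty lies in vanishing step-sizes. Let the residual $\Delta_r$ be the distance from the $r$-th iterate to the vector of model minimizers. Descent leads to $\sum_r\gamma^r\Delta_r^2<\infty$, which by itself gives only $\liminf_r\Delta_r=0$. To obtain a limit, the proofs in~\cite{RHLP,FSS} suppose that $\Delta_r$ crosses an interval $[\delta,2\delta]$ infinitely often, and derive incompatible estimates on the crossings. This is the classical argument for gradient methods~\cite{BT}. Orabona~\cite{Orabona} shortened the analysis of the stochastic gradient case, and Li and Milzarek~\cite{LM} proved an abstract convergence theorem of this type. Applied along each sample path, their Theorem~2.1(i) is the quickest route we know in the literature from summability to $\Delta_r\to0$. However, that theorem is itself proved by crossings, and the argument remains in current use; see, e.g., \cite[Appendix C.5]{ITT}.

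We borrow instead an idea from control theory. If $\varphi$ and $\varphi'$ are square integrable on $[0,\infty)$, then $\varphi$ tends to zero, because $(\varphi^2)'=2\varphi\varphi'$ is integrable. See~\cite{DV,Tao}, and the account of direct proofs of Barb\u{a}lat's lemma in~\cite{FW}. Increments of the squared gradient norm have likewise been used for the stochastic gradient method, under an additional second-order assumption~\cite[Corollary 4.12]{BCN}. The idea suits PSCA with no additional assumption, because one step changes the residual by at most a constant times $\gamma^r\Delta_r$.

This note offers the following:
\begin{itemize}
\item A self-contained proof of \cite[Theorem 1]{RHLP} in which the whole crossing argument is replaced by the inequality \eqref{eq:key} and its sum \eqref{eq:tail}.
\item A common treatment of the two selection rules. The rule enters only in showing that one series converges. This takes one expectation in the randomized case, where \cite{RHLP} invokes supermartingale convergence. It takes one estimate over a cycle in the cyclic case, where \cite{RHLP} calls for a second, blockwise crossing argument and omits its details.
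\item As a by-product, a weaker step-size condition. One of the two bounds in~\cite{RHLP} disappears, and the other is doubled.
\end{itemize}

\section{The Parallel Successive Convex Approximation Method}
\label{sec:method}
We work in the setting of~\cite{RHLP}. Each block has a model $\ft_i:\cX_i\times\cX\to\re$ of $f$. The model is continuously differentiable in its first argument, and $\nabla\ft_i$ denotes the gradient in that argument. For all $i$, all $a,b\in\cX_i$ and all $y,z\in\cX$, we assume:
\begin{itemize}
\item[(A1)] {\it Strong convexity:} $\ft_i(a,y)\ge\ft_i(b,y)+\langle\nabla\ft_i(b,y),a-b\rangle+\frac{\tau}{2}\|a-b\|^2$, where $\tau>0$.
\item[(A2)] {\it Gradient consistency:} $\nabla\ft_i(y_i,y)=\nabla_{x_i}f(y)$.
\item[(A3)] {\it Lipschitz dependence on the base point:} $\|\nabla\ft_i(a,y)-\nabla\ft_i(a,z)\|\le\Lt\|y-z\|$.
\end{itemize}
By strong convexity, the minimizer
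\[
\xhat_i(y)\triangleq\arg\min_{a\in\cX_i}\ \ft_i(a,y)+g_i(a)
\]
exists and is unique. Put $d_i(y)\triangleq\xhat_i(y)-y_i$ and $d(y)\triangleq(d_i(y))_{i=1}^n$. The method is Algorithm~\ref{alg:psca}. Its iterates stay in $\cX$ by convexity.

\begin{algorithm}[ht]
\caption{PSCA \cite{RHLP}}
\label{alg:psca}
\begin{algorithmic}
\STATE {\bf input:} a point $x^0\in\cX$ and a sequence of step-sizes $\gamma^r\in(0,1]$
\FOR{$r=0,1,2,\ldots$}
\STATE select the active blocks $S^r\subseteq\{1,\ldots,n\}$
\STATE let $x_i^{r+1}=x_i^r+\gamma^r d_i(x^r)$ if $i\in S^r$, and $x_i^{r+1}=x_i^r$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

The active blocks are selected in one of two ways:
\begin{itemize}
\item {\bf Cyclic:} the sets $S^0,\ldots,S^{m-1}$ partition $\{1,\ldots,n\}$, and $S^{r+m}=S^r$ for all $r$.
\item {\bf Randomized:} $\Pr(i\in S^r\mid x^r,\ldots,x^0)\ge p_{\min}>0$ for all $i$ and $r$.
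\end{itemize}

\section{Convergence Analysis: Stationarity of Limit Points}
As in~\cite{RHLP}, let $h$ be bounded below on $\cX$, and let $\nabla f$ be Lipschitz on $\cX$ with constant $L_{\nabla f}$. A point $\xbar\in\cX$ is {\it stationary} if some $\xi\in\partial g(\xbar)$ satisfies $\langle\nabla f(\xbar)+\xi,x-\xbar\rangle\ge0$ for all $x\in\cX$. We use the textbook optimality condition \cite[Theorem 27.4]{Rock}: if $y$ minimizes a finite convex function $\psi$ over a convex set $\cX$, then some $v\in\partial\psi(y)$ satisfies $\langle v,x-y\rangle\ge0$ for all $x\in\cX$.

The three properties of $d$ in the next lemma are known~\cite{FSS,RHLP}. We prove them so that the argument is complete.

\begin{lem}
\label{lem:d}
Let $K\triangleq1+\sqrt{n}\,\Lt/\tau$. For all $y,z\in\cX$ and all $i$:
\begin{itemize}
\item[\rm(a)] $\|d(y)-d(z)\|\le K\|y-z\|$;
\item[\rm(b)] $\langle\nabla_{x_i}f(y),d_i(y)\rangle+g_i(\xhat_i(y))-g_i(y_i)\le-\tau\|d_i(y)\|^2$;
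\item[\rm(c)] if $d(y)=0$, then $y$ is stationary.
\end{itemize}
\end{lem}

\begin{proof}
Let $a=\xhat_i(y)$ and $b\in\cX_i$. Comparing $a$ with $a+s(b-a)$, using the convexity of $g_i$, and letting $s\downarrow0$ gives
\begin{equation}
\label{eq:vi}
\langle\nabla\ft_i(a,y),a-b\rangle+g_i(a)-g_i(b)\le0 .
\end{equation}
Adding (A1) to its copy with $a$ and $b$ exchanged gives $\langle\nabla\ft_i(a,y)-\nabla\ft_i(b,y),a-b\rangle\ge\tau\|a-b\|^2$. Hence
\begin{equation}
\label{eq:svi}
\langle\nabla\ft_i(b,y),a-b\rangle+g_i(a)-g_i(b)\le-\tau\|a-b\|^2 .
\end{equation}

(a) Take $b=\xhat_i(z)$. At the base point $z$, \eqref{eq:vi} reads $\langle\nabla\ft_i(b,z),b-a\rangle+g_i(b)-g_i(a)\le0$. Adding this to \eqref{eq:svi} and using (A3), we get
\[
\tau\|a-b\|^2\le\langle\nabla\ft_i(b,z)-\nabla\ft_i(b,y),a-b\rangle\le\Lt\|y-z\|\,\|a-b\| .
\]
So each of the $n$ maps $\xhat_i$ is $(\Lt/\tau)$-Lipschitz, which gives (a).

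(b) Take $b=y_i$ in \eqref{eq:svi} and use (A2).

(c) Here $a=y_i$ for every $i$. By (A2), summing \eqref{eq:vi} over $i$ shows that $y$ minimizes $\langle\nabla f(y),\cdot\rangle+g$ over $\cX$. The optimality condition for this convex problem is the stationarity of $y$.
\end{proof}

The following theorem contains \cite[Theorem 1]{RHLP}, which makes the stronger assumption $\limsup_r\gamma^r<\min\{\tau/L_{\nabla f},\ \tau/(\tau+\Lt\sqrt n)\}$.

\begin{thm}
\label{thm:main}
Let $\gamma^r\in(0,1]$ satisfy $\sum_r\gamma^r=\infty$ and $\limsup_r\gamma^r<2\tau/L_{\nabla f}$. Run Algorithm~\ref{alg:psca} either with the randomized rule, or with the cyclic rule and $\{\gamma^r\}_{r\ge1}$ nonincreasing. Then $d(x^r)\to0$, and all limit points of $\{x^r\}$ are stationary for \eqref{eq:problem}. Under the randomized rule, this holds with probability one.
\end{thm}

\begin{proof}
For a set $S$ of blocks, write $\|v\|_S^2=\sum_{i\in S}\|v_i\|^2$. Define the full and the active residual by
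\[
\Delta_r\triangleq\|d(x^r)\|,\qquad u_r\triangleq\|d(x^r)\|_{S^r}\le\Delta_r .
\]
Then $\|x^{r+1}-x^r\|=\gamma^ru_r$, so Lemma~\ref{lem:d}(a) gives
\begin{equation}
\label{eq:step}
\|d(x^{r+1})-d(x^r)\|\le K\gamma^ru_r .
\end{equation}

{\it Step 1: descent.} Choose $\beta>0$ and $r_0\ge1$ such that $\tau-\gamma^rL_{\nabla f}/2\ge\beta$ for $r\ge r_0$. For these $r$, the Lipschitz continuity of $\nabla f$, the convexity of the $g_i$, and Lemma~\ref{lem:d}(b) yield
\begin{align*}
h(x^{r+1})-h(x^r)
&\le\gamma^r\sum_{i\in S^r}\Big[\langle\nabla_{x_i}f(x^r),d_i(x^r)\rangle+g_i(\xhat_i(x^r))-g_i(x_i^r)\Big]+\frac{L_{\nabla f}}{2}(\gamma^ru_r)^2\\
&\le-\beta\gamma^ru_r^2 .
\end{align*}
Summing over $r$, we obtain
\begin{equation}
\label{eq:active}
\sum_{r\ge r_0}\gamma^ru_r^2\le\frac{h(x^{r_0})-\inf_{\cX}h}{\beta}\le C .
\end{equation}
The constant $C$ can be taken nonrandom, since there are only finitely many choices of $S^0,\ldots,S^{r_0-1}$.

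{\it Step 2: from the active blocks to all blocks.} We show that
\begin{equation}
\label{eq:full}
\sum_r\gamma^r\Delta_r^2<\infty .
\end{equation}
Under the randomized rule, $\E[u_r^2\mid x^r,\ldots,x^0]\ge p_{\min}\Delta_r^2$. Taking expectations term by term in the nonnegative series \eqref{eq:active} gives $\E\sum_{r\ge r_0}\gamma^r\Delta_r^2\le C/p_{\min}$. Thus \eqref{eq:full} holds almost surely.

Under the cyclic rule, let $r\ge r_0+m$ and $W_r=\{r-m+1,\ldots,r\}$. The sets $S^t$, $t\in W_r$, cover all blocks. By \eqref{eq:step} and $\gamma^s\le1$,
\[
\Delta_r\le\sum_{t\in W_r}\|d(x^r)\|_{S^t}
\le\sum_{t\in W_r}\Big(u_t+K\sum_{s=t}^{r-1}u_s\Big)
\le(1+mK)\sum_{t\in W_r}u_t .
\]
Since $\gamma^r\le\gamma^t$ for $t\in W_r$, the Cauchy--Schwarz inequality gives $\gamma^r\Delta_r^2\le m(1+mK)^2\sum_{t\in W_r}\gamma^tu_t^2$. Each $t$ lies in at most $m$ of the sets $W_r$, so \eqref{eq:full} follows from \eqref{eq:active}.

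{\it Step 3: telescoping.} Fix any run for which \eqref{eq:full} holds. By \eqref{eq:step}, $\Delta_t-\Delta_{t+1}\le K\gamma^t\Delta_t$. As $a^2-b^2\le2a(a-b)$ for all real $a$ and $b$,
\begin{equation}
\label{eq:key}
\Delta_t^2-\Delta_{t+1}^2\;\le\;2\Delta_t(\Delta_t-\Delta_{t+1})\;\le\;2K\gamma^t\Delta_t^2 .
\end{equation}
Summing over $r\le t<s$ gives $\Delta_r^2\le\Delta_s^2+2K\sum_{t\ge r}\gamma^t\Delta_t^2$ for every $s>r$. Moreover, $\inf_{s>r}\Delta_s=0$ by \eqref{eq:full} and $\sum_s\gamma^s=\infty$. Therefore
\begin{equation}
\label{eq:tail}
\Delta_r^2\;\le\;2K\sum_{t\ge r}\gamma^t\Delta_t^2 .
\end{equation}
The right side is the tail of a convergent series, so $d(x^r)\to0$. Since $\cX$ is closed and $d$ is continuous, every limit point $\xbar$ lies in $\cX$ and satisfies $d(\xbar)=0$. It is stationary by Lemma~\ref{lem:d}(c).
\end{proof}

\begin{rmk}
The bound $\tau/(\tau+\Lt\sqrt n)$ in~\cite{RHLP} equals $1/K$. It is used there to keep $\Delta_r$ away from zero at the start of a crossing, so it has no role here. The threshold $2\tau/L_{\nabla f}$ is the familiar one for gradient-type steps and cannot be raised. To see this, take $\cX=\re$, $g=0$, $f(x)=Lx^2/2$ and $\ft(a,y)=Ly(a-y)+\frac{\tau}{2}(a-y)^2$, with $2\tau\le L$. The step-size $\gamma^r\equiv2\tau/L$ then gives $x^{r+1}=-x^r$.
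\end{rmk}

\begin{rmk}
Values of $g$ outside $\cX$ matter only in the last sentence of the proof of Lemma~\ref{lem:d}(c). That sentence remains valid for an extended-valued convex $g$ that is finite on $\cX$, provided the relative interiors of ${\rm dom}\,g$ and $\cX$ meet \cite[Theorem 27.4]{Rock}. In particular, the theorem also holds when each $g_i$ is given only on $\cX_i$, as long as the minimizers defining the algorithm exist.
\end{rmk}

\end{document}
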